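# How Can Kelly Growth Depend on the Betting Frequency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_n^*$ be the best expected logarithmic growth per step of a bettor who faces cash and finitely many bets with bounded i.i.d. returns, and who updates the wagers every $n$ steps. Hsieh, Barmish and Gubner conjectured, for one bet, that $g_n^*$ is non-increasing. We determine how much more can be said. A finite list $a_1,\dots,a_N$ equals $g_1^*,\dots,g_N^*$ for some such game if and only if it is constant and nonnegative, or strictly decreasing and positive. One bet suffices if a list of the second kind is also strictly convex. With a proportional fee on the stake, every finite nonempty set of waiting periods is the set of optimal periods for some single bet. These examples use extreme returns.

We then show that abrupt decreases require many bets. With $m$ bets and $g_1^*\ge(4+\log n)/n$, the largest fraction of $g_1^*$ that can be lost between periods $n\ge2$ and $n+1$ is of order $\min\{1,\log(m+1)/n\}$. For fixed $g_1^*>0$ and small $\beta$, a fall from $(1-\beta)g_1^*$ to $\beta g_1^*$ at period $n$ takes exponentially many bets. The optimal base of the exponential is asymptotic to $1/\beta$ as $\beta\to0$.

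## I. INTRODUCTION

Hsieh, Barmish and Gubner [1] added a waiting period to Kelly's betting problem [2]: each wager rides for $n$ steps before it is revised. We call the resulting sequence $g_1^*,g_2^*,\dots$ of optimal growth rates the *profile* of the game. They computed the profile of an even-money coin and proved that it is constant for a "sufficiently attractive" bet. They conjectured that it never increases, and that no other favorable bet has a constant profile. They also showed that a fee can move the best period from $1$ to $2$, and proposed extending the theory to correlated bets.

The extension appears in [4], where a *dominant* asset is shown to give a constant profile. By [5], dominance is also necessary for a one-asset portfolio to be optimal. The inequality $g_n^*\le g_1^*$ is proved for one bet in [6] and studied for portfolios in [7]. The quantity $n(g_1^*-g_n^*)$ is a relative entropy distance to mixtures of product measures. Ram and Ramdas [10] show that such distances are superadditive in $n$ and study their limiting rate.

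Finer information on the shape of the profile has come from particular models, such as lognormal returns [8], [9]. With a fee on traded volume, Feng et al. [9] also observed that a binary bet can favor periods $2$ and $4$ over period $3$.

These results leave open whether profiles obey further laws. Must they be convex, or change gradually? Under a fee, must performance rise to one peak and then fall? We obtain the following answers.

- Apart from the constant case, strict decrease and positivity are the only restrictions on a finite initial segment of a profile (Theorem 1). For instance, waiting $100$ steps can retain $99\%$ of the growth while waiting $101$ steps retains $1\%$.
- A single bet realizes every finite, positive, strictly decreasing, strictly convex list (Theorem 2). Under the fee of [1], a single bet can rank the first $N$ periods in any order (Theorem 3).
- Two distribution-free lower bounds on $g_{n+1}^*$ limit the possible drop in terms of the number of bets (Theorems 4 and 5). They are matched by examples in the regimes stated in the abstract.

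To our knowledge, the realization theorems and the lower bounds are new. The necessity part of Theorem 1 includes both conjectures of [1]. It is a short application of the argument behind Han's inequality [11].

## II. PROBLEM FORMULATION

A *game with $m\ge1$ bets* is an i.i.d. sequence of bounded random vectors $X(k)\in[-1,\infty)^m$, $k\ge0$. The components may be dependent. Put $R_i(k)\doteq1+X_i(k)$, and let $R_0(k)\doteq1$ represent cash. For nonnegative weights $K=(K_0,\dots,K_m)$ with sum one, define
$$
W_n(K)\doteq\sum_{i=0}^mK_i\prod_{k=0}^{n-1}R_i(k),\qquad g_n^*\doteq\max_K\frac1n\,\mathbb E\log W_n(K).
$$
Holding cash shows that $g_n^*\ge0$. The model of [1] has $m=1$. Logarithms are natural, and $x^+\doteq\max\{x,0\}$.

We use the classical optimality condition [3, Section 16.2]: an almost surely positive $W=W_n(K)$ is optimal if and only if
$$
\mathbb E\Big[\frac1W\prod_{k<n}R_i(k)\Big]\le1\qquad(0\le i\le m).\tag{1}
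$$
Following [4], index $i$ is *dominant* if $\mathbb E[R_l(0)/R_i(0)]\le1$ for every $l$. By (1), the profile is then constant. For $m=1$, dominance of the bet is the sufficient attractiveness of [1].

**A Randomly Chosen Dollar**: Fix $n$, an optimal $K$, and $W=W_n(K)$. As in Cover's algorithm [14], consider the final shares
$$
\pi_i\doteq\frac{K_i}{W}\prod_{k<n}R_i(k).
$$
Draw an index $J$ whose conditional law, given all the returns, is $\pi$. The joint law of $J$ and the returns is invariant under permutations of the first $n$ stages. By (1), $P(J=i)\le K_i$, and equality holds because both sides sum to one. Almost surely,
$$
\log W=\sum_{k<n}\log R_J(k)-\log\frac{\pi_J}{K_J}.\tag{2}
$$
The mean of $\log(\pi_J/K_J)$ is the mutual information $I(J;X(0),\dots,X(n-1))$, which lies in $[0,\log(m+1)]$. Each $\log R_J(k)$ is bounded above, so (2) shows that it is integrable.

## III. RESULTS FOR SEVERAL BETS

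We first give three tools for building games. The first compares the bettor with someone who picks the best bet after the fact.

**Lemma 1**: *Let $h_n\doteq\frac1n\mathbb E\max_{0\le i\le m}\log\prod_{k<n}R_i(k)$. Suppose that a fixed index attains this maximum with probability at least $1-p$. Then, for $0<\eta<1$,*
$$
0\le n(h_n-g_n^*)\le-\log(1-\eta)+p\log(m/\eta).
$$

**Proof**: A weighted average is at most its largest term, which gives the first inequality. For the second, put weight $1-\eta$ on the fixed index and $\eta/m$ on each of the others. $\square$

**Jackpot Games**: Take a random subset $S$ of $\{1,\dots,m\}$, a vector $\theta\in[0,\infty)^m$ and a number $T>1$. At each stage a jackpot occurs with probability $1/T$, and then $R_i=e^{T\theta_i}$ for every bet $i$. Otherwise a fresh copy of $S$ is drawn. The bets in it have $R_i=1$, and the remaining bets have $R_i=0$.

Write $S_k$ for the intersection of $k$ independent copies of $S$, with $S_0=\{1,\dots,m\}$. A maximum over the empty set is taken to be zero.

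**Lemma 2**: *In a jackpot game, $g_n^*$ is continuous in $\theta$. Moreover, uniformly for $\theta$ in bounded sets,*
$$
\lim_{T\to\infty}g_n^*=\mathbb E\max_{i\in S_{n-1}}\theta_i .
$$

**Proof**: Changing each $\theta_i$ by at most $\delta$ changes $g_n^*$ by at most $T\delta$, which proves continuity. Conditioning on the number $j$ of jackpots gives
$$
h_n=\frac1n\sum_{j=1}^n\binom njT^{-j}(1-1/T)^{n-j}\,jT\;\mathbb E\max_{i\in S_{n-j}}\theta_i .
$$
The term $j=1$ has the asserted limit, and the other terms are $O(1/T)$. Cash is best in hindsight when there is no jackpot. Lemma 1, with $p=n/T$ and $\eta=1/T$, therefore gives $h_n-g_n^*=O((\log T)/T)$. $\square$

The third tool converts approximate profiles into exact ones.

**Lemma 3**: *Let $\Phi$ be a continuous map from the cube $\{t\in\mathbb R^N:\|t-a\|_\infty\le\delta\}$ to $\mathbb R^N$, with $\|\Phi(t)-t\|_\infty\le\delta$ throughout. Then $\Phi(t)=a$ for some $t$.*

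**Proof**: The map $t\mapsto a+t-\Phi(t)$ sends the cube into itself. Apply Brouwer's fixed point theorem. $\square$

**Theorem 1 (Realization)**: *Let $N\ge2$. There is a game with finitely many bets and $g_n^*=a_n$ for $1\le n\le N$ if and only if*
$$
a_1=\dots=a_N\ge0\qquad\text{or}\qquad a_1>\dots>a_N>0 .
$$
*In the second case, put $\gamma\doteq\min\{a_1-a_2,\dots,a_{N-1}-a_N,a_N\}$. Then at most $2(6a_1/\gamma)^{N-1}$ bets are needed, each with at most three possible returns.*

**Proof of Necessity**: We show that $g_n^*\ge g_{n+1}^*$, and that equality for a single $n$ produces a dominant index. A nonconstant profile is then strictly decreasing at every step. Being nonnegative, it is also positive.

Take $K$, $W$ and $J$ for the horizon $n+1$, and let $\mu\doteq\mathbb E\log R_J(0)$. Put
$$
d_k\doteq I\big(X(n);J,X(0),\dots,X(k-1)\big),\qquad0\le k\le n .
$$
These numbers are non-decreasing in $k$. By the chain rule, independence of the stages and permutation symmetry,
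$$
I(J;X(0),\dots,X(k))=d_0+\dots+d_k .
$$
Hence (2) gives $g_{n+1}^*=\mu-(d_0+\dots+d_n)/(n+1)$.

Let $\pi'$ be the conditional law of $J$ given the first $n$ stages. Concavity of the logarithm yields
$$
\log W_n(K)\ge\sum_{i:\,\pi_i'>0}\pi_i'\log\frac{K_i\prod_{k<n}R_i(k)}{\pi_i'} .
$$
Taking means, we obtain
$$
g_n^*\ge\mu-\frac{d_0+\dots+d_{n-1}}{n}\ge g_{n+1}^*.
$$

If $g_n^*=g_{n+1}^*$, then all the $d_k$ coincide. The equality $d_1=d_0$ says that $X(0)$ and $X(n)$ are independent given $J$. They have the same conditional law, so for each Borel set $A$,
$$
\mathbb E\big[P(X(0)\in A\mid J)^2\big]=P(X(0)\in A)^2 .
$$
Thus $P(X(0)\in A\mid J)$ has variance zero, and $d_0=0$. Every $d_k$ then vanishes, so $\pi=K$ almost surely. For any $i$ with $K_i>0$, this means $W=\prod_{k\le n}R_i(k)$. Condition (1) becomes $(\mathbb E[R_l(0)/R_i(0)])^{n+1}\le1$ for every $l$, so $i$ is dominant.

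**Proof of Sufficiency**: A bet with $R_1\equiv e^{a_1}$ handles the constant case. For the other case we use random hyperplanes, in the manner of Blakley's threshold scheme [12].

Let $q$ be a prime. Index the bets by the nonzero vectors $v\in\mathbb F_q^N$ whose last nonzero coordinate equals $1$. Call the position of that coordinate the *level* of $v$. There are $q^{r-1}$ bets of level $r$, and fewer than $2q^{N-1}$ in all. Let
$$
S\doteq\{v:v\cdot\xi=0\},\qquad\xi\text{ uniform on }\mathbb F_q^N .
$$
Let $\nu_n$ be the lowest level present in $S_{n-1}$, with $\nu_n=\infty$ if that set is empty.

Any $n-1$ homogeneous linear equations in $n$ unknowns have a nonzero solution. Also, each bet lies in $S_{n-1}$ with probability $q^{-(n-1)}$. These two facts and a union bound give
$$
\nu_n\le n\quad(n\le N),\qquad P(\nu_n<n)<\frac1{q-1}\quad(n\le N+1).\tag{3}
$$

Set $\delta=\gamma/2$. Every $t$ with $\|t-a\|_\infty\le\delta$ satisfies $t_1\ge\dots\ge t_N\ge0$. Give each bet of level $r$ the parameter $\theta_v=t_r$. By Lemma 2 and (3), for $n\le N$,
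$$
t_n\le\lim_{T\to\infty}g_n^*\le t_n+\frac{a_1+\delta}{q-1}.
$$
Since $a_1/\gamma\ge2$, Bertrand's postulate supplies a prime with $2+2a_1/\gamma<q\le6a_1/\gamma$. For this prime the last fraction is less than $\delta$. Hence Lemma 3 applies to $\Phi(t)=(g_1^*,\dots,g_N^*)$ once $T$ is large. $\square$

**Remarks**: For one bet with $\mathbb EX(0)>0$, cash is not dominant. The proof of necessity then shows that the profile decreases strictly at every step unless the bet is sufficiently attractive. This gives both conjectures of [1]. The proof of sufficiency shows that, for portfolios, no further universal relation holds among finitely many of the $g_n^*$.

## IV. ONE BET AND TRANSACTION COSTS

We now return to the scalar setting of [1]. Given $u\in[0,\infty)^D$ and a large $T$, let $Y(k)$ be i.i.d. with
$$
Y(k)=rT\ \text{ with probability }u_r/T\quad(1\le r\le D),
$$
and $Y(k)=-T$ otherwise. For fixed $\tau\ge0$, define
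$$
F_n(u,\tau)\doteq\frac1n\max_{0\le K\le1}\mathbb E\log\big(1-K+Ke^{\tau+Y(0)+\dots+Y(n-1)}\big).
$$

**Lemma 4**: *Uniformly for bounded $u$,*
$$
\lim_{T\to\infty}F_n(u,\tau)=\sum_{r=1}^Du_r(r-n+1)^+ .\tag{4}
$$
*Suppose further that $b_n-2b_{n+1}+b_{n+2}>0$ for $1\le n\le D$, where $b_{D+1}=b_{D+2}=0$. Then for every large $T$ there is a vector $u$ with positive entries, bounded independently of $T$, such that $F_n(u,\tau)=b_n$ for $1\le n\le D$.*

**Proof**: Apply Lemma 1 to the bet $R_1(k)=e^{Y(k)+\tau/n}$, for which $nh_n=\mathbb E(\tau+\sum_{k<n}Y(k))^+$. We split this mean according to the number of positive $Y(k)$.

If there are none and $T>\tau$, cash is best and the contribution is zero. Exactly one positive value, equal to $rT$, contributes $nu_r(r-n+1)^++O(1/T)$. Two or more occur with probability $O(T^{-2})$ and contribute $O(1/T)$. Lemma 1 with $p=O(1/T)$ and $\eta=1/T$ now proves (4).

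For $n\le D$, the right side of (4) defines a linear bijection $u\mapsto t$ of $\mathbb R^D$. Its inverse is $u_n=t_n-2t_{n+1}+t_{n+2}$, with $t_{D+1}=t_{D+2}=0$. This inverse has positive entries on a small cube about $b$. Also, $F_n$ is continuous in $u$, because its objective is jointly continuous in $(K,u)$. Lemma 3 finishes the proof. $\square$

**Theorem 2**: *Let $N\ge2$ and $a_1>\dots>a_N>0$, with strictly decreasing differences $a_n-a_{n+1}$. Then some single bet with finitely many outcomes has $g_n^*=a_n$ for $1\le n\le N$.*

**Proof**: Write $a_N$ as a finite sum of distinct positive numbers, each smaller than $a_{N-1}-a_N$. Subtracting them in decreasing order extends the list to a sequence $b$ that satisfies the hypothesis of Lemma 4. Take $\tau=0$ and $X(k)=e^{Y(k)}-1$. $\square$

**The Fee Model**: In [1], each update costs a fraction $0<\varepsilon\le1$ of the stake. With total return $\mathcal X_n\doteq\prod_{k<n}(1+X(k))-1$, the optimal performance is
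$$
g_{n,\varepsilon}^*\doteq\frac1n\max_{0\le K\le1/(1+\varepsilon)}\mathbb E\log\big(1+K(\mathcal X_n-\varepsilon)\big).
$$

**Theorem 3**: *Fix $0<\varepsilon\le1$ and $\rho_1,\dots,\rho_N\in[0,1]$. There are a single bet with finitely many outcomes and constants $\alpha,\delta>0$ such that*
$$
g_{n,\varepsilon}^*=\alpha+\delta\rho_n\quad(n\le N),\qquad g_{n,\varepsilon}^*<\alpha\quad(n>N).
$$
*In particular, every finite nonempty set of positive integers is the set of optimal waiting periods of some bet.*

**Proof**: Put $\tau=\log(1+\varepsilon)$ and $K'=(1+\varepsilon)K\in[0,1]$. The terminal wealth is $1-K'+K'e^{-\tau}(1+\mathcal X_n)$, so $g_{n,\varepsilon}^*\le g_n^*$. Take $X(k)=e^{-Y(k)}-1$. Factoring $e^{-\tau}(1+\mathcal X_n)$ out of the terminal wealth gives
$$
g_{n,\varepsilon}^*=-\mathbb EY(0)-\frac\tau n+F_n(u,\tau).\tag{5}
$$

Let $s_n=\delta\rho_n$ for $n\le N$, and $s_n=-\delta(n-N)$ for $n>N$. The second differences of $\tau/n$ are positive. Those of $s_n$ are $O(\delta)$ and vanish for $n>N$. So we can fix $\delta>0$ for which $\tau/n+s_n$ is strictly convex on $n\ge1$. This sequence tends to $-\infty$, and is therefore strictly decreasing.

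Choose $D>N$ with $\kappa\doteq-\tau/(D+1)-s_{D+1}>0$, and set
$$
b_n\doteq\tau/n+s_n+\kappa\qquad(n\le D+1).
$$
Then $b_{D+1}=0<b_D$, and Lemma 4 applies. By (5), $g_{n,\varepsilon}^*=\alpha+s_n$ for $n\le D$, where $\alpha\doteq\kappa-\mathbb EY(0)$ is positive for large $T$.

For $n>D$, monotonicity of the profile and (5) without a fee give
$$
g_{n,\varepsilon}^*\le g_{D+1}^*=\alpha-\kappa+F_{D+1}(u,0).
$$
By (4), the last term is less than $\kappa$ for large $T$. For the final assertion, let $\rho$ be the indicator of the given set. $\square$

**Remarks**: Whatever the fee rate, there is thus a bet whose optimal waiting periods are exactly the primes below $100$. Local search over $n$ cannot be justified without assumptions on the returns.

## V. TWO LOWER BOUNDS AND MATCHING EXAMPLES

The construction in Theorem 1 uses exponentially many bets. We now show that abrupt profiles need exponentially many.

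**Preliminaries**: Take $K$, $W$ and $J$ for the horizon $n$. Let $w(k)$ be the factor by which an optimal one-step bettor's wealth changes at stage $k$, and put $L_i(k)\doteq R_i(k)/w(k)$. Then $\mathbb E\log w(k)=g_1^*$. By (1), $\mathbb EL_i(k)\le1$ for every $i$, including $L_0=1/w$. Consequently
$$
W=U\prod_{k<n}w(k),\qquad\text{where }\ U\doteq\sum_iK_i\prod_{k<n}L_i(k)\ \text{ and }\ \mathbb EU\le1 .
$$
We will often use $(\log x)^+\le x$ and $(\log x)^+\le\log x+1/x$.

For the horizon $n+1$, scale the weights $K$ by $1-\eta$ and add $\eta$ in cash. The resulting wealth is at least $(1-\eta)\sum_i\pi_i\,(\eta+WR_i(n))$. By concavity,
$$
(n+1)g_{n+1}^*\ge\log(1-\eta)+\mathbb E\max\{\log\eta,\ \log W+\log R_J(n)\}.\tag{6}
$$
So it is enough to show that the bet $J$, selected on $n$ stages, rarely does badly on a fresh stage.

**Theorem 4**: *Let $c\doteq\log(m+1)/n$. If $c\le1/2$, every game with $m$ bets satisfies*
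$$
g_{n+1}^*\ge g_n^*-18c\Big(g_1^*+\frac{3+\log(1/c)}{n}\Big).\tag{7}
$$
*Moreover, let $n\ge2$, $m\ge1$ and $a\ge(4+\log n)/n$. With the supremum taken over games with $m$ bets and $g_1^*=a$,*
$$
\frac17\min\{1,c\}\le\sup\frac{g_n^*-g_{n+1}^*}{g_1^*}\le36\min\{1,c\}.\tag{8}
$$

**Proof**: We first prove (7). Note that $c\le1/2$ forces $n\ge2$. Define
$$
\ell_i(k)\doteq-\log L_i(k),\qquad f_i(t)\doteq\mathbb E\min\{\ell_i(0),t\}.
$$
Each $f_i$ is finite, non-decreasing and $1$-Lipschitz. Since $\min\{x,1\}\ge1-e^{-x}$, we have $f_i(t)\ge0$ for $t\ge1$. For the same reason, $\zeta\doteq\min\{\log w(n),1\}$ has nonnegative mean.

*Step 1: Reduction to truncated losses.* For every $t$,
$$
\min\{-\log R_J(n),t\}\le\min\{\ell_J(n),t+1\}-\zeta .
$$
Stage $n$ is independent of $(J,W)$, and $-\log(1-c)\le2c$. Hence (6) with $\eta=c$ gives
$$
ng_n^*-(n+1)g_{n+1}^*\le2c+\mathbb Ef_J\big(1+\log(W/c)\big).
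$$

The truncation level here depends on the sample. To deal with this, split the first $n$ stages into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put
$$
t_A\doteq1+2\log(1/c)+2\Big(\sum_{k\in A}\log w(k)\Big)^+,
$$
and define $t_B$ in the same way. Then $\mathbb Et_A\le3+2\log(1/c)+2|A|g_1^*$, and
$$
1+\log(W/c)\le\max\{t_A,t_B\}+\log(cU).
$$
Since $\mathbb E(\log(cU))^+\le c$, we obtain
$$
ng_n^*-(n+1)g_{n+1}^*\le3c+\mathbb Ef_J(t_A)+\mathbb Ef_J(t_B).\tag{9}
$$

*Step 2: An exponential moment.* Estimates of the following kind are familiar in density estimation; see, for example, [13]. For $t\ge0$, $\lambda=1/(t+2)$ and $x\in(-\infty,\infty]$, we claim that
$$
e^{-\lambda x}\le1-\frac\lambda2\min\{x,t\}+\frac\lambda2(e^{-x}-1).\tag{10}
$$
Let $\chi(x)=e^{-x}-1+x$. For $x\le t$, the claim reads $\chi(\lambda x)\le\frac\lambda2\chi(x)$. If $x\le0$, the power series gives $\chi(\lambda x)\le\lambda^2\chi(x)$, which suffices. If $0\le x\le t$, then
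$$
\chi(\lambda x)\le\frac{\lambda^2x^2}2\le\frac\lambda2\cdot\frac{x^2}{2+x}\le\frac\lambda2\chi(x),
$$
where the last step is the inequality $e^{-x}\ge(2-x)/(2+x)$. For $x>t$, the function $e^{-\lambda x}-\frac\lambda2e^{-x}$ is decreasing, so (10) follows from the case $x=t$.

Taking $x=\ell_i(0)$ in (10) gives $\mathbb Ee^{-\lambda\ell_i(0)}\le e^{-\lambda f_i(t)/2}$. Therefore, for each fixed $t\ge0$,
$$
M_i(t)\doteq\exp\Big(\frac{\frac12|B|f_i(t)-\sum_{k\in B}\ell_i(k)}{t+2}\Big)
$$
has mean at most one.

*Step 3: The cost of selecting $J$.* The definition of $M_i$ implies
$$
\frac{|B|}2f_J(t_A)\le\sum_{k\in B}\ell_J(k)+(t_A+2)\log\sum_{i=0}^mM_i(t_A).
$$
By (2), $\sum_{k<n}\ell_J(k)=-\log U-\log(\pi_J/K_J)$. This sum has mean at most $n(g_1^*-g_n^*)$, so symmetry gives $\mathbb E\ell_J(k)\le g_1^*$.

The level $t_A$ is independent of the stages in $B$. Conditioning on it and applying Jensen's inequality to the logarithm, we find
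$$
\mathbb Ef_J(t_A)\le2g_1^*+\frac{2\log(m+1)}{|B|}\big(5+2\log(1/c)+2|A|g_1^*\big).
$$
The same bound holds with $A$ and $B$ exchanged. Insert both in (9), using
$$
\frac{|A|}{|B|}+\frac{|B|}{|A|}\le\frac52,\qquad\frac1{|A|}+\frac1{|B|}\le\frac9{2n}.
$$
Adding the inequality $g_n^*\le g_1^*$ then gives
$$
(n+1)(g_n^*-g_{n+1}^*)\le\big(5+10\log(m+1)\big)g_1^*+c\big(48+18\log(1/c)\big).
$$
Since $5\le8\log(m+1)$, this proves (7).

*Step 4: Proof of (8).* For $c\le1/2$, the upper bound follows from (7), because $\log(1/c)\le1+\log n$. For $c>1/2$ it is trivial.

For the lower bound, take a jackpot game in which the bets belong to $S$ independently, each with probability $p=(2m)^{-1/(n-1)}$. Give all the $\theta_i$ a common value. By Lemma 2 and the intermediate value theorem, for large $T$ this value can be chosen so that $g_1^*=a$, and it tends to $a$. The ratio in (8) then tends to
$$
P(S_{n-1}\ne\emptyset)-P(S_n\ne\emptyset)\ge mp^{n-1}(1-p^{n-1})^{m-1}(1-p)\ge\frac{1-p}4 .
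$$
Finally, $1-p\ge1-e^{-c}\ge(1-1/e)\min\{1,c\}$, and $(1-1/e)/4>1/7$. $\square$

**Remarks**: For a single bet with a fixed $g_1^*>0$, the largest drop at period $n$ has order $1/n$ as $n\to\infty$. So the convexity assumption in Theorem 2 cannot simply be removed.

Theorem 4 says little once $\log m$ is comparable to $n$. Our second bound covers that range.

**Definition**: For $0<\beta<1/2$, a game has a *$\beta$-cliff at $n$* if $g_n^*\ge(1-\beta)g_1^*$ and $g_{n+1}^*\le\beta g_1^*$.

**Theorem 5**: *Let $\omega\doteq\sqrt{(1+\log n)/n}$. Every game with $m$ bets satisfies*
$$
g_{n+1}^*\ge m^{-1/n}g_n^*-4\omega(g_1^*+\omega).\tag{11}
$$
*Moreover, fix $a>0$ and $0<\beta<1/2$. Let $m_n$ be the least number of bets in a game that has $g_1^*=a$ and a $\beta$-cliff at $n$. If $q$ is the least prime above $1+1/\beta$, then*
$$
\frac1\beta-1\le\liminf_{n\to\infty}m_n^{1/n}\le\limsup_{n\to\infty}m_n^{1/n}\le q .\tag{12}
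$$

**Proof**: If $\omega\ge1/4$, the right side of (11) is negative. So assume $\omega<1/4$, and let $r\doteq\lceil1/\omega\rceil$. Since $n\omega^2\ge1$, we have $r\le5/(4\omega)\le5n/16$.

Let $x_i$ be the $r$-th smallest of $R_i(0),\dots,R_i(n-1)$, and put
$$
y\doteq(\log(1/x_J))^+,\qquad H\doteq\log W-y,\qquad\varphi_i(x)\doteq P(R_i(0)\ge x).
$$
Given $J$ and the first $n$ stages, the event $R_J(n)\ge x_J$ has probability $\varphi_J(x_J)$. On that event, $\log W+\log R_J(n)\ge H$. Thus (6) with $\eta=1/2$ gives
$$
(n+1)g_{n+1}^*\ge\mathbb E\big[H^+\varphi_J(x_J)\big]-\log4 .\tag{13}
$$

*Step 1: The mean of $y$ is small.* Let $C$ range over the empty set and all $r$-element sets of the first $n$ stages. Write $W_C\doteq\sum_iK_i\prod_{k<n,\,k\notin C}R_i(k)$. We have
$$
e^{ry}\le\sum_C\prod_{k\in C}\frac1{R_J(k)}.
$$
Averaging over $J$ shows that the conditional mean of $e^{ry}$, given the returns, is at most $\sum_CW_C/W$.

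Each $W_C/\prod_{k<n}w(k)$ has mean at most one, because $\mathbb EL_i\le1$ and $\mathbb EL_0\le1$. Two applications of Jensen's inequality give
$$
r\,\mathbb Ey\le ng_1^*-ng_n^*+\log\Big(1+\binom nr\Big).
$$
Hence
$$
\mathbb EH\ge ng_n^*-ng_1^*/r-\log(n+1).\tag{14}
$$

*Step 2: The probability $\varphi_J(x_J)$ is seldom small.* Set $z\doteq(mn^r)^{-1/(n-r)}<1$. Let $\mathcal E$ be the event that $\varphi_i(x_i)\le z$ for some $i\ge1$. Cash needs no attention, since $\varphi_0(x_0)=1$.

For each $i$ and $k$, we have $P(\varphi_i(R_i(k))\le z)\le z$. On $\mathcal E$, some bet has $\varphi_i(R_i(k))\le z$ at $n-r+1$ or more stages. At least $n-r$ of these differ from any given stage $j$. Consequently
$$
P(\mathcal E\mid X(j))\le m\binom{n-1}{r-1}z^{n-r}\le\frac1n\qquad(0\le j<n).
$$
Now $H^+\le U+\sum_{j<n}(\log w(j))^+$, and $\mathbb E(\log w(j))^+\le g_1^*+1$. It follows that
$$
\mathbb E[H^+\mathbf 1_{\mathcal E}]\le g_1^*+2 .\tag{15}
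$$

*Step 3: Proof of (11).* Outside $\mathcal E$ we have $\varphi_J(x_J)>z$. By (15), the expectation in (13) is therefore at least $z(\mathbb EH-g_1^*-2)$. Using (14), $g_{n+1}^*\le g_1^*$ and $2+\log(4n+4)\le4+\log n$, we arrive at
$$
g_{n+1}^*\ge zg_n^*-\Big(\frac1r+\frac2n\Big)g_1^*-\frac{4+\log n}n .
$$
Put $x=m^{-1/n}$ and $s=r/(n-r)$, so that $z=x(x/n)^s$. Then
$$
x-z\le xs\log(n/x)\le s(1+\log n)=\frac{rn\omega^2}{n-r}\le2\omega .
$$
Also $1/r\le\omega$, $2/n\le\omega/2$ and $(4+\log n)/n\le4\omega^2$. Together with $g_n^*\le g_1^*$, these estimates prove (11).

*Step 4: Proof of (12).* Take the hyperplane game from Theorem 1 with $N=n$ and the present prime $q$. Give all the $\theta_v$ a common value, adjusted as in Theorem 4 so that $g_1^*=a$. By Lemma 2 and (3), as $T\to\infty$,
$$
g_n^*\to a,\qquad g_{n+1}^*\to a\,P(\nu_{n+1}\le n)<\frac a{q-1}<\beta a .
$$
Hence $m_n\le2q^{n-1}$.

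Conversely, applying (11) to a game with a $\beta$-cliff gives $\beta a\ge m_n^{-1/n}(1-\beta)a-o(1)$ as $n\to\infty$. This is the lower bound in (12). $\square$

**Remarks**: By the prime number theorem, $q=(1+o(1))/\beta$ as $\beta\to0$. The two ends of (12) thus have ratio tending to one. In this sense, hyperplane games produce steep cliffs with asymptotically the smallest possible exponential base.

## VI. CONCLUSION AND FUTURE WORK

For portfolios without fees, the monotonicity conjectured in [1] can be improved to a dichotomy between constant and strictly decreasing profiles. On finite ranges of periods it can be improved no further. With a fee, even one bet can order finitely many waiting periods arbitrarily. Regularity returns when the number of bets is limited. If $ng_1^*\ge4+\log n$, one more step of waiting costs at most a fraction of order $\log(m+1)/n$ of $g_1^*$, and this order is attained until it reaches one.

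Three questions are not settled here. First, we do not know whether the upper bound in (8) holds, with some universal constant, when $ng_1^*$ is small. Second, Theorems 2 and 4 give only inner and outer descriptions of the profiles of a single bet. Third, our examples rely on rare events and very large returns. It would be useful to characterize the profiles that remain possible when the returns are confined to a prescribed interval.
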